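\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On Color-Wise Robustness: An Exact Condition for Safe Local
State Estimation with Redundancy, Diversity, and Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
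\maketitle

\begin{abstract}
We consider a sensor network that must estimate the state of a linear
process while some nodes are Byzantine. The adversarial nodes are
untrusted, share one of $q$ colors, and number at most $f\le\infty$ in
the neighborhood of each regular node. Mitra, Ghawash, Sundaram, and
Abbas solved this problem under a sufficient condition that asks for
redundancy, diversity, or trust within single neighborhoods. We replace
it by a strictly weaker condition, color-wise robustness. For every
noise-free linear time-invariant system, the new condition is necessary
and sufficient for success among deterministic algorithms that are local
and safe, meaning that they never announce success wrongly on any
network. For $f=\infty$, it is necessary for all deterministic
algorithms. If the unstable eigenvalues have geometric multiplicity one,
it is attained by a max--min filter that sends $2q$ numbers per unstable
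state and tolerates noise with known bounds. For a scalar plant with
identical sensors and $f=\infty$, the worst-case error of this filter is
the smallest possible at every node. With process noise, matching this
error by continuous messages can require $\lfloor q/2\rfloor$ numbers per
message.
\end{abstract}

\section{Introduction}
In distributed state estimation, sensors that each see part of a
dynamical process exchange messages so that all of them can track its
entire state. The task becomes much harder when some nodes are Byzantine
and may send arbitrary messages. Mitra and Sundaram \cite{MS} gave a
necessary condition for this setting, and a separate sufficient condition
that demands considerable redundancy. Building on ideas from resilient
consensus \cite{ALK,GA}, Mitra, Ghawash, Sundaram, and Abbas \cite{MGSA}
showed that redundancy can be exchanged for \emph{trust} (some nodes
cannot be attacked) or \emph{diversity} (nodes have colors, and only one
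color is attacked). Their main result, \cite[Theorem 2]{MGSA}, concerns
noise-free plants with real, distinct eigenvalues. It guarantees
estimation if, starting from the nodes that detect a mode, one can reach
every other node through $2f+1$ neighbors already reached, or three such
neighbors of distinct colors, or one that is trusted. Diversity thus helps
only where three informed colors meet in one neighborhood. This raises a
question: \textit{how much can diversity and trust achieve when they are
spread across the network?}

To our knowledge, later work does not answer this. The observers in
\cite{AY,LKS} do not use colors; see also the survey \cite{PMS}. Yuan and
Ishii \cite{YI} give a tight condition for a multi-hop leader--follower
algorithm, without colors and with multi-hop knowledge of the topology.
The closest exact results concern the transmission of a fixed message. On
a known graph, this is possible precisely when no two corruptible sets
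form a cut \cite{KGSR,DWB1}, a criterion that covers color-based
adversaries \cite{DWB2}. On an unknown graph, the certified propagation
algorithm \cite{Koo} has an exact graph condition \cite{TVB,PPS}. It and
its extension to general adversaries are optimal among safe algorithms
whose nodes know only which subsets of their own neighbors are
corruptible \cite{PPS}. That model does not let nodes use the fact that
the \emph{same} color is attacked everywhere, which turns out to matter a
great deal. We study two questions.
\begin{itemize}
\item Exactly which networks allow safe estimation when each node knows
only its neighbors, their colors, and whether they are trusted?
\item How small can the error be under bounded noise, and how long must
the messages be to achieve it?
\end{itemize}

\textbf{Contributions}: In Section \ref{sec:graph} we define
\emph{color-wise robustness} and show that the condition of \cite{MGSA}
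implies it. The gap is large. On a family of $N$-node networks of maximum
degree four, our condition holds with three colors and no trusted node.
For $f\ge1$, the earlier one needs $N/3-1$ trusted nodes there, under any
coloring.

In Section \ref{sec:algo} we give a filter that works for any system
matrix, provided the network is color-wise robust with respect to the
nodes that detect each unstable mode (Theorem \ref{thm:main}). Without
noise it recovers the unstable states in finite time. With known noise
bounds it has an explicit error bound. This strengthens Theorems 2 and 3
of \cite{MGSA}.

In Section \ref{sec:exact} we prove that, for every noise-free system,
color-wise robustness with respect to the nodes that see each unstable
eigenvector is necessary and sufficient among safe local algorithms
(Theorem \ref{thm:exact}). For $f=\infty$, necessity holds for all
algorithms, even those that know the network. The filter attains the
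condition if the unstable eigenvalues have geometric multiplicity one,
which includes the plants of \cite{MGSA}. For other plants we use a
set-valued algorithm, whose messages we bound only for $f=\infty$. All
algorithms in this paper are deterministic.

Section \ref{sec:opt} contains lower bounds. For a scalar plant with
identical sensors, the filter has exactly the minimax error if
$f=\infty$. For finite $f$, its guaranteed intervals are worst-case optimal
among local algorithms that do not use node labels
(Theorem \ref{thm:error}). Finally, for such plants with process noise and
$f\ge1$, there are networks on which continuous algorithms need
$\lfloor q/2\rfloor$ numbers per message to match its error; the filter
uses $2q$ (Theorem \ref{thm:msg}).

Several ingredients are borrowed. Safety as a basis for optimality comes
from \cite{PP,PPS}, and banks of observers indexed by attack hypotheses
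appear in \cite{CWH}. Interval observers go back to \cite{GRH}, and
neighbors intersect their intervals in \cite{KBM}. Fault-tolerant fusion
of intervals is due to \cite{Mar}, and its order-statistic form to
\cite{SS}. Our impossibility proofs adapt the two-execution arguments of
\cite{MS,PPS,FLM}.

\section{Notation, Terminology, and Problem Setup}
\textbf{Notation:} The communication graph $\cG=(\cV,\mathcal{E})$ is
directed and has $N$ nodes. The neighbors of $i$ are
$\cN_i=\{l:(l,i)\in\mathcal{E}\}$. We write $\|\cdot\|$ for the maximum
norm and its induced matrix norm, and $\one$ for the all-ones vector.
Inequalities, minima, and maxima of vectors are entrywise. We set
$\min\emptyset=+\infty$ and $0\cdot\infty=0$. An eigenvalue $\lambda$ is
unstable if $|\lambda|\ge1$, and its eigenvectors are then called unstable.

\textbf{Plant and Observation Model:} The state $x[k]\in\R^n$ and the
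measurement of node $i$ obey
\begin{equation}
x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k],
\label{eq:plant}
\end{equation}
where $x[0]$ is arbitrary, $\|w[k]\|\le\bar w$, and $\|v_i[k]\|\le\bar v$.
The \emph{noise-free} case $\bar w=\bar v=0$ is the model of \cite{MGSA}.
We use real coordinates in which $A=\mathrm{diag}(A_0,A_1,\dots,A_J)$.
Here $A_0$ is Schur stable, and $A_1,\dots,A_J$ have disjoint spectra
$\{\lambda_j,\bar\lambda_j\}$ with $|\lambda_j|\ge1$. The component of $x$
belonging to $A_j$ is $x^{(j)}=\Pi_jx$, and $(x^{(1)},\dots,x^{(J)})$ is
the \emph{unstable part} of $x$. For $j\ge1$ and an unstable eigenvector
$z\in\mathbb{C}^n$, put
\[
\cS_j=\Big\{i:\mathrm{rank}\begin{bmatrix}A-\lambda_jI\\C_i\end{bmatrix}=n\Big\},
\qquad \cS(z)=\{i:C_iz\ne0\}.
\]
Both kinds of sets appear in \cite{MS}. The members of $\cS_j$ are the
\emph{source nodes} for $\lambda_j$. If $z$ belongs to $\lambda_j$ or
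$\bar\lambda_j$, then $\cS_j\subseteq\cS(z)$, with equality when
$\lambda_j$ has geometric multiplicity one.

\textbf{Diversity and Trust Models:} Each node has a color $\Delta(i)$
from a set $\Gamma$ of $q$ colors, and the nodes in $\cT\subseteq\cV$ are
trusted. Let $\cU_b$ be the set of untrusted nodes of color $b$. A
\emph{network} is a graph with its colors, trusted set, and observation
matrices.

\textbf{Adversary Model:} Fix $f\in\{0,1,\dots,\infty\}$. A set $\cA$ is
\emph{admissible} if $\cA\subseteq\cU_a$ for some color $a$, and
$|\cN_i\cap\cA|\le f$ for all $i\notin\cA$. In a \emph{run}, the nodes of
an admissible set $\cA$ are omniscient and send arbitrary messages,
possibly different ones on different links. The regular nodes
$\cR=\cV\setminus\cA$ follow the algorithm. Finite $f$ gives the $f$-local
mono-chromatic model of \cite{MGSA}, and $f=\infty$ gives their
mono-chromatic model.

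\textbf{Algorithm Model:} The \emph{view} of a node at time $k$ consists
of its measurements up to time $k$ and the messages sent to it, link by
link, up to time $k-1$. The message it broadcasts at time $k$ and its
outputs, including its estimate $\hat x_i[k]$, are functions of this view.
In general these functions may be tailored to the network. An algorithm is
\emph{local} if the functions of node $i$ depend only on $A$, $C_i$, $f$,
$\Gamma$, $\bar w$, $\bar v$, and the labels, colors, and trust status of
$i$ and its neighbors. A local algorithm is \emph{anonymous} if, in place
of labels, each node uses only a numbering of its incoming links.

\begin{problem}\label{prob}
\textbf{(Resilient Distributed State Estimation \cite{MGSA})} In the
noise-free case, ensure that $\|\hat x_i[k]-x[k]\|\to0$ for every regular
node $i$ in every run.
\end{problem}

A node with local knowledge cannot check a global graph condition, so it
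needs some other way to know that its estimate is reliable. We let each
node raise a flag for this purpose.

\begin{definition}
\textbf{(Safe algorithm)} In the noise-free case, a local algorithm is
\emph{safe} if, in every run on every network, each regular node that
raises its flag has $\|\hat x_i[k]-x[k]\|\to0$. It \emph{certifies} a
network if, in every run on that network, all regular nodes eventually
raise their flags.
\end{definition}

A safe algorithm solves Problem \ref{prob} on every network it certifies.
The algorithm of \cite{MGSA} is of this type. A node can raise its flag
once it has been activated for every mode, since the convergence proof for
that node involves only nodes activated earlier.

\section{Resilient Estimation under Color-Wise Robustness}
\subsection{Characterizing the Graph-Theoretic Condition}\label{sec:graph}
We first name the sets of neighbors that could all be lying if color $b$
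were under attack.

\begin{definition}
\textbf{($b$-suspect set)} A set $\cP\subseteq\cV$ is \emph{$b$-suspect}
if $\cP\subseteq\cU_b$ and $|\cP|\le f$.
\end{definition}

The empty set is $b$-suspect, and so is every subset of a $b$-suspect set.
If $\cA\subseteq\cU_a$ is admissible, then $\cN_i\cap\cA$ is $a$-suspect
for each regular $i$.

\begin{definition}\label{def:robust}
\textbf{(Color-wise robust network)} A network is \emph{color-wise robust
w.r.t.\ $\cS\subseteq\cV$} if, for every admissible $\cA$ and every color
$b$, each non-empty $\cC\subseteq\cV\setminus(\cS\cup\cA)$ contains a node
$i$ for which $\cN_i\setminus(\cC\cup\cA)$ is not $b$-suspect.
\end{definition}

For comparison, the \emph{strong $(2f+1,\Delta(\cdot),\cT)$-robustness} of
\cite{MGSA} requires each non-empty $\cC\subseteq\cV\setminus\cS$ to
contain a node $i$ for which $\cN_i\setminus\cC$ has at least $2f+1$
nodes, or three colors, or a trusted node. There, one node must withstand
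every attack. In Definition \ref{def:robust}, the node may depend on $\cA$
and $b$.

\begin{definition}
\textbf{(Levels and depth)} Given $\cS$, an admissible $\cA$, and a color
$b$, let $\cL_0=\cS\setminus\cA$ and
\[
\cL_{h+1}=\cL_h\cup\{i\in\cR:\cN_i\cap\cL_h\text{ is not $b$-suspect}\}.
\]
For $i\in\cR$, let $d_i(\cS,\cA,b)=\min\{h:i\in\cL_h\}$. The \emph{depth}
$D_i(\cS)$ is the maximum of $d_i(\cS,\cA,b)$ over all colors $b$ and all
admissible $\cA$ not containing $i$.
\end{definition}

\begin{theorem}\label{thm:graph}
Fix a network and a set $\cS$.
\begin{enumerate}
\item[(i)] The network is color-wise robust w.r.t.\ $\cS$ if and only if
all depths $D_i(\cS)$ are finite. Finite depths are at most $N-1$.
\item[(ii)] Consider condition \emph{(P)}: for all colors $a,b$, possibly
equal, each non-empty $\cC\subseteq\cV\setminus\cS$ contains a node $i$
for which $\cN_i\setminus\cC$ is not the union of an $a$-suspect set and a
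$b$-suspect set. Strong $(2f+1,\Delta(\cdot),\cT)$-robustness implies (P),
and (P) implies color-wise robustness. Condition (P) can be tested in time
$O(q^2(N+|\mathcal{E}|))$.
\item[(iii)] For $f=\infty$, color-wise robustness holds if and only if,
for all colors $a,b$, each node $i$ is the end of a directed path from
$\cS$ whose other nodes avoid $\cU_a\cup\cU_b$. It then holds for every
finite $f$ as well.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix $\cA$ and $b$. The levels grow strictly until they reach a limit
$\cL_\infty$, and they are all empty if $\cL_0$ is. Hence
$\cL_\infty=\cL_{N-1}$. If $\cL_\infty\ne\cR$, then
$\cC=\cR\setminus\cL_\infty$ violates Definition \ref{def:robust}.
Conversely, let $\cC$ violate it. Then $\cC$ misses $\cL_0$. If $\cC$
misses $\cL_h$, then for $i\in\cC$ the set
$\cN_i\cap\cL_h\subseteq\cN_i\setminus(\cC\cup\cA)$ is $b$-suspect, so
$\cC$ misses $\cL_{h+1}$. The nodes of $\cC$ therefore have infinite depth.

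(ii) A union of two suspect sets has at most $2f$ nodes, at most two
colors, and no trusted node. This gives the first implication. Now assume
(P), and take $\cA\subseteq\cU_a$, $b$, and $\cC$ as in Definition
\ref{def:robust}. For the node $i$ supplied by (P), $\cN_i\setminus\cC$ is
the union of $\cN_i\cap\cA$ and $\cN_i\setminus(\cC\cup\cA)$. The former is
$a$-suspect, so the latter is not $b$-suspect. To test (P) for a pair
$a,b$, activate $\cS$ and repeatedly activate any node whose active
neighbors do not form such a union. As in (i), the condition for this pair
holds exactly when all nodes become active. With counters at the nodes,
each edge is examined once.

(iii) For $f=\infty$, a set fails to be $b$-suspect exactly when it has a
node outside $\cU_b$. So $d_i(\cS,\cA,b)$ is the least length of a path
from $\cS$ to $i$ whose other nodes avoid $\cA\cup\cU_b$. Among subsets of
$\cU_a$, this is maximized by $\cA=\cU_a\setminus\{i\}$, and (i) gives the
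equivalence. Decreasing $f$ only removes admissible and suspect sets, which
preserves Definition \ref{def:robust}.
\end{proof}

With one color and a single trusted source, Definition \ref{def:robust} is
essentially the condition for certified propagation \cite{TVB,PPS}. For
finite $f$ we claim an efficient test only for the sufficient condition
(P). The next two examples, both with $f\ge1$, show what colors add.

\begin{example}
\textbf{(Stacked triangles)} Take nodes $(t,c)$ with $1\le t\le N/3$ and
$c\in\{1,2,3\}$, where $N\ge6$. Join nodes with the same $t$, and join
$(t,c)$ to $(t+1,c)$, always in both directions. Give $(t,c)$ color $c$,
let $\cT=\emptyset$, and let $\cS$ be the first triangle. Each color class
is a path from $\cS$ that is adjacent to all other nodes. By Theorem
\ref{thm:graph}(iii), the network is color-wise robust.

Now let $\cC$ consist of all triangles after the $t$-th. Each of its nodes
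has at most one neighbor outside $\cC$, and that neighbor is in triangle
$t$. Under any coloring, strong robustness therefore needs a trusted node
in each of the first $N/3-1$ triangles. Certified propagation, even in its
form for general adversaries \cite{PPS}, stalls at the second triangle,
where each node has a single, corruptible informed neighbor. No method that
ignores colors can succeed either, because $\cS$ is itself a $1$-local set.
\end{example}

\begin{example}
\textbf{(Random networks)} Fix three color classes of size $N/3$, with one
source in each and $\cT=\emptyset$. Join each pair of nodes in both
directions, independently, with probability $\pi$. Suppose
$N\pi\ge(3+\epsilon)\ln N$ for a fixed $\epsilon>0$. With probability
tending to one, each class is connected \cite{ER}. The probability that
some node has no neighbor in one of the other classes is at most
$2N(1-\pi)^{N/3}\to0$. So the network is color-wise robust with
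probability tending to one. Strong robustness, applied to
$\cC=\cV\setminus\cS$, needs a node adjacent to all three sources. This
has probability at most $N\pi^3$, which tends to zero whenever the mean
degree is $o(N^{2/3})$.
\end{example}

\subsection{Algorithm and Analysis}\label{sec:algo}
We begin with what a source node can do on its own. Let $O_i$ be the matrix
obtained by stacking $C_i,C_iA,\dots,C_iA^{n-1}$.

\begin{lemma}\label{lem:local}
For $k\ge n-1$, a node $i\in\cS_j$ can compute from its last $n$
measurements a vector $\tilde x^{(j)}_i[k]$ with
$\|\tilde x^{(j)}_i[k]-x^{(j)}[k]\|\le\eta_{ij}$. The constant $\eta_{ij}$
is computable from $A,C_i,\bar w,\bar v$, and is zero in the noise-free
case. If $n=1$ and $C_i=1$, then $\eta_{ij}=\bar v$.
\end{lemma}
\begin{proof}
The space $\ker O_i$ is invariant under $A$, and hence under the projection
onto block $j$, which is a polynomial in $A$. If its projection were
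non-zero, its complexification would contain an eigenvector for $\lambda_j$
annihilated by $C_i$. This contradicts $i\in\cS_j$. Thus
$\ker O_i\subseteq\ker\Pi_j$, and some matrix $K$ satisfies
$KO_i=A_j^{n-1}\Pi_j$. Apply $K$ to the stacked measurements
$y_i[k-n+1],\dots,y_i[k]$. The result differs from $x^{(j)}[k]$ by a fixed
linear function of the noises in this window. In the scalar case, $K=1$.
\end{proof}

Put $\eta_j=\max_{i\in\cS_j}\eta_{ij}$ and $\alpha_j=\|A_j\|\ge1$, and define
\begin{equation}
\rho_j(h,\eta)=\alpha_j^h\,\eta+\bar w\sum_{t=0}^{h-1}\alpha_j^t .
\label{eq:rho}
\end{equation}
This quantity is non-decreasing in $h$, and
$\rho_j(h+1,\eta)=\alpha_j\rho_j(h,\eta)+\bar w$.

The filter estimates the stable component $x^{(0)}$ by zero and treats the
other blocks separately. Fix $j\ge1$, which we suppress where possible. Let
$A_j^+$ and $A_j^-$ be the entrywise positive and negative parts of $A_j$,
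so that $A_j=A_j^+-A_j^-$, and set
\[
\xi[k]=\begin{bmatrix}x^{(j)}[k]\\-x^{(j)}[k]\end{bmatrix},\qquad
M=\begin{bmatrix}A_j^+&A_j^-\\A_j^-&A_j^+\end{bmatrix}.
\]
An upper bound on $\xi[k]$ describes a box containing $x^{(j)}[k]$. We have
\begin{equation}
M\ge0,\qquad M\one\le\alpha_j\one,\qquad \|\xi[k+1]-M\xi[k]\|\le\bar w .
\label{eq:M}
\end{equation}
For $i\in\cS_j$ and $k\ge n-1$, let
$\beta_i[k]=(\tilde x^{(j)}_i[k],-\tilde x^{(j)}_i[k])+\eta_{ij}\one$. Then
\begin{equation}
\xi[k]\le\beta_i[k]\le\xi[k]+2\eta_j\one .
\label{eq:beta}
\end{equation}
In all other cases, let every entry of $\beta_i[k]$ be $+\infty$.

For each color $b$, node $i$ keeps a vector $u_i^b[k]$ with entries in
$(-\infty,+\infty]$. It is meant to bound $\xi[k]$ from above if $b$ is the
attacked color. Starting from $u_i^b[0]=\beta_i[0]$, the node performs the
following steps at each time $k$.
\begin{enumerate}
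\item[1)] It broadcasts $(u_i^b[k])_{b\in\Gamma}$. Let $u_{l\to i}^b[k]$ be
the vectors it receives from $l\in\cN_i$. Missing or malformed entries are
read as $+\infty$.
\item[2)] For each $b$, it forms a vector $\phi_i^b[k]$ entry by entry.
Given the values $(r_l)_{l\in\cN_i}$ of one entry of the vectors
$u_{l\to i}^b[k]$, it takes
\[
\phi=\min\Big\{\min_{l\in\cN_i\setminus\cU_b}r_l,\ r_{(f+1)}\Big\}.
\]
Here $r_{(f+1)}$ is the $(f+1)$-th smallest value, or $+\infty$ if
$|\cN_i|\le f$.
\item[3)] For each $b$, it updates
\begin{equation}
u_i^b[k+1]=\min\big\{\beta_i[k+1],\ M\min\{u_i^b[k],\phi_i^b[k]\}+\bar w\one\big\}.
\label{eq:update}
\end{equation}
\item[4)] Its output at time $k$ is the box given by
\begin{equation}
\big(\overline x_i^{(j)}[k],\,-\underline x_i^{(j)}[k]\big)=\max_{b\in\Gamma}u_i^b[k].
\label{eq:out}
\end{equation}
The estimate $\hat x_i^{(j)}[k]$ is the center of the box, or zero if the
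box is unbounded. In the noise-free case, the node raises its flag once its
boxes for all $j\ge1$ are single points.
\end{enumerate}
We call this the \emph{max--min filter}. It is local and anonymous, and it
needs neither a set-up phase nor knowledge of $N$. The idea is that an
attack can make the bounds for the wrong colors too small, but cannot keep
any bound too large. The maximum in \eqref{eq:out} then discards the damage
without identifying the attacked color. The following is our main result.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:plant} with any system matrix and any $f\le\infty$. In
every run of the max--min filter on every network, the following hold for
each regular node $i$ and each $j\ge1$.
\begin{enumerate}
\item[(i)] $\underline x_i^{(j)}[k]\le x^{(j)}[k]\le\overline x_i^{(j)}[k]$
for all $k$.
\item[(ii)] If $D=D_i(\cS_j)$ is finite and $k\ge n-1+D$, then every point
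of the box is within $2\rho_j(D,\eta_j)$ of $x^{(j)}[k]$, and
$\|\hat x_i^{(j)}[k]-x^{(j)}[k]\|\le\rho_j(D,\eta_j)$.
\end{enumerate}
In the noise-free case the filter is safe. If, moreover, the network is
color-wise robust w.r.t.\ every $\cS_j$, then the filter certifies it and
solves Problem \ref{prob}. All regular nodes then know the unstable part of
$x[k]$ exactly for $k\ge n+N-2$.
\end{theorem}
\begin{proof}
Step 2 has the following property, for every real $\tau$:
\begin{equation}
\phi\le\tau\iff\{l\in\cN_i:r_l\le\tau\}\text{ is not $b$-suspect}.
\label{eq:key}
\end{equation}
Let $\cA\subseteq\cU_a$ be the adversarial set.

\textbf{The attacked color gives a valid bound.} We show by induction on
$k$ that $u_i^a[k]\ge\xi[k]$ for all $i\in\cR$. This holds at $k=0$, since
$\beta_i[k]\ge\xi[k]$ at all times. Assume it at time $k$. Fix an entry and
a number $\tau$ smaller than that entry of $\xi[k]$. The neighbors of $i$
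reporting at most $\tau$ for color $a$ all lie in $\cN_i\cap\cA$, so they
form an $a$-suspect set. By \eqref{eq:key}, that entry of $\phi_i^a[k]$
exceeds $\tau$. Hence $\phi_i^a[k]\ge\xi[k]$. By \eqref{eq:M}, the second
term in \eqref{eq:update} is at least $M\xi[k]+\bar w\one\ge\xi[k+1]$. This
completes the induction, and \eqref{eq:out} gives (i).

\textbf{No color gives a loose bound.} Fix any color $b$. Let $\cL_h$ be
the levels for $(\cS_j,\cA,b)$, and write $\rho(h)=\rho_j(h,\eta_j)$. We
show by induction on $h$ that
\begin{equation}
u_i^b[k]\le\xi[k]+2\rho(h)\one\qquad\text{for } i\in\cL_h,\ k\ge n-1+h.
\label{eq:live}
\end{equation}
For $h=0$, this follows from $u_i^b[k]\le\beta_i[k]$ and \eqref{eq:beta}.
Assume it for $h$. Since $\rho$ is non-decreasing, only nodes
$i\in\cL_{h+1}\setminus\cL_h$ need attention. Let $k\ge n-1+h$. The set
$\cN_i\cap\cL_h$ is not $b$-suspect, and its members are regular and satisfy
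\eqref{eq:live}. Whatever the other neighbors send, \eqref{eq:key} gives
$\phi_i^b[k]\le\xi[k]+2\rho(h)\one$. By \eqref{eq:M} and \eqref{eq:update},
\[
u_i^b[k+1]\le M\xi[k]+(2\alpha_j\rho(h)+\bar w)\one
\le\xi[k+1]+2\rho(h+1)\one .
\]
This proves \eqref{eq:live}.

Node $i$ belongs to $\cL_D$ for every color $b$. Hence, for $k\ge n-1+D$,
all entries of $\overline x_i^{(j)}[k]-x^{(j)}[k]$ and
$x^{(j)}[k]-\underline x_i^{(j)}[k]$ lie in $[0,2\rho(D)]$. The error of the
center is half the difference of these two vectors, which proves (ii).

\textbf{The noise-free case.} If a box is a single point at time $k$, then
$\max_bu_i^b[k]=\xi[k]$ by (i). From \eqref{eq:update} we get
$u_i^b[k+1]\le M\xi[k]=\xi[k+1]$ for all $b$. By (i) again, the box equals
the true value at all later times. Since $x^{(0)}[k]\to0$, the filter is
safe. The remaining claims follow from (ii), where now $\rho=0$, and
Theorem \ref{thm:graph}(i).
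\end{proof}

\begin{remark}\label{rem:short}
\textbf{(Short messages)} The filter sends $2q$ numbers per unstable state.
Two suffice if nodes broadcast one color per time-step, in cyclic order,
with the other vectors read as $+\infty$. The proof of (i) is unchanged. In
the proof of \eqref{eq:live}, each level now takes at most $q$ steps: one in
which color $b$ is received, and at most $q-1$ in which \eqref{eq:update}
propagates the node's own bound. Thus (ii) holds with $qD$ in place of $D$.
\end{remark}

\subsection{Necessity and Sufficiency for Arbitrary Plants}\label{sec:exact}
If an eigenvalue has several independent eigenvectors, it may have no
source node even though the nodes can detect it jointly. The exact
condition therefore uses the sets $\cS(z)$.

\begin{theorem}\label{thm:exact}
Consider the noise-free system \eqref{eq:plant}, any $f\le\infty$, and any
network. The following are equivalent.
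\begin{enumerate}
\item[(a)] The network is color-wise robust w.r.t.\ $\cS(z)$ for every
unstable eigenvector $z$.
\item[(b)] Some safe local algorithm certifies the network.
\end{enumerate}
If $f=\infty$, they are also equivalent to the following.
\begin{enumerate}
\item[(c)] Some algorithm, not necessarily local or safe, solves Problem
\ref{prob} on the network.
\end{enumerate}
For $f=\infty$, messages consisting of $q$ affine subspaces of $\R^n$ suffice.
\end{theorem}
\begin{proof}
``(a)$\Rightarrow$(b)'' We run a set-valued form of the filter, counting the
empty set as an affine subspace. At time $n-1$, node $i$ knows $O_ix[0]$. For
every color $b$ it sets $X_i^b(0)=\{\zeta\in\R^n:O_i\zeta=O_ix[0]\}$. At time
$n-1+h$, it broadcasts its sets $X_i^b(h)$. From the received sets
$X_{l\to i}^b(h)$ it computes
\begin{equation}
X_i^b(h+1)=X_i^b(h)\cap
\bigcup_{\substack{\cP\subseteq\cN_i\\ \cP\ b\text{-suspect}}}\
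\bigcap_{l\in\cN_i\setminus\cP}X_{l\to i}^b(h).
\label{eq:sets}
\end{equation}
Sets are sent as finite unions of affine subspaces, a form that
\eqref{eq:sets} preserves. Any other message is read as $\R^n$. For
$f=\infty$, the union equals its term with $\cP=\cN_i\cap\cU_b$, so we require
each set to be a single affine subspace. The node raises its flag once all
points of $\bigcup_bX_i^b(h)$ have the same unstable part. It then fixes one
such point $\zeta$ and outputs $A^k\zeta$ from then on.

Let $\cA\subseteq\cU_a$ be adversarial. Taking $\cP=\cN_i\cap\cA$ in
\eqref{eq:sets} shows by induction that $x[0]\in X_i^a(h)$ for all regular
$i$ and all $h$. So the chosen $\zeta$ has the same unstable part as $x[0]$,
and the algorithm is safe.

Now let $\zeta$ be any point such that $\delta=\zeta-x[0]$ has a non-zero
unstable part. The complex span of $\delta,A\delta,\dots,A^{n-1}\delta$ is
$A$-invariant. Since $A^k\delta\not\to0$, it contains an unstable eigenvector
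$z$. If $O_l\delta=0$, then $C_l$ vanishes on this span, so $l\notin\cS(z)$.
Fix a color $b$, and let $\cL_h$ be the levels for $(\cS(z),\cA,b)$. We have
just shown that $\zeta\notin X_l^b(0)$ for $l\in\cL_0$. Suppose that
$\zeta\notin X_l^b(h)$ for all $l\in\cL_h$. This persists at later rounds,
because the sets shrink. If $i\in\cL_{h+1}\setminus\cL_h$, then no $b$-suspect
set contains $\cN_i\cap\cL_h$. Every term of the union in \eqref{eq:sets}
therefore excludes $\zeta$, and $\zeta\notin X_i^b(h+1)$. By (a) and Theorem
\ref{thm:graph}(i), $\zeta\notin X_i^b(N-1)$ for every regular $i$ and every
$b$. Thus all regular nodes raise their flags.

``(b)$\Rightarrow$(a)'' Suppose $z,\cA,b,\cC$ violate (a). Put
\[
\cB=\bigcup_{i\in\cC}\big(\cN_i\setminus(\cC\cup\cA)\big).
\]
Then $\cB\subseteq\cU_b$, and each node of $\cC$ has at most $f$ neighbors in
$\cB$. If $f$ is finite, obtain $\cG'$ from $\cG$ by deleting all edges from
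$\cB$ to nodes outside $\cC$. If $f=\infty$, let $\cG'=\cG$. In either case
$\cB$ is admissible in $\cG'$, and the nodes of $\cC$ have the same local
knowledge in both networks.

Choose $x_0\in\{\mathrm{Re}\,z,\mathrm{Im}\,z\}$ with $A^kx_0\not\to0$. Since
$\cC$ misses $\cS(z)$, we have $C_iA^kx_0=0$ for all $i\in\cC$ and all $k$.
Consider two runs. The first is on $\cG$, with $x[0]=0$ and adversarial set
$\cA$. The second is on $\cG'$, with $x[0]=x_0$ and adversarial set $\cB$. In
each run, an adversarial node sends what it sends as a regular node in the
other run. This is well defined by recursion on time, because
$\cA\cap\cB=\emptyset$ and a regular node's message depends only on its
measurements and on earlier messages.

The nodes of $\cC$ measure zero in both runs, and their neighbors lie in
$\cC\cup\cA\cup\cB$. By induction on time, they have the same views in both
runs. If the algorithm certifies the given network, a node of $\cC$ raises
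its flag in the first run, and hence in both. Safety then forces one sequence
of estimates to track both $0$ and $A^kx_0$, which is impossible.

Finally, let $f=\infty$. Clearly (b) implies (c). If (a) fails, the two runs
above take place on the same network. No algorithm can converge in both, so
(c) fails.
\end{proof}

\begin{corollary}
In the noise-free case, suppose every unstable eigenvalue has geometric
multiplicity one. Then the max--min filter certifies every network that some
safe local algorithm certifies. For $f=\infty$, it solves Problem \ref{prob}
on every network on which some algorithm does.
\end{corollary}
\begin{proof}
The sets $\cS(z)$ are exactly the sets $\cS_j$. Combine Theorems
\ref{thm:main} and \ref{thm:exact}.
\end{proof}

\section{On the Optimality of the Error and the Message Size}\label{sec:opt}
We now return to noisy plants and ask whether the error bound or the message
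length in Theorem \ref{thm:main} can be reduced. Throughout this section,
$A_j=\lambda$ is a real $1\times1$ block with $|\lambda|\ge1$, and $e$ is the
corresponding coordinate vector. Thus $\cS_j=\{l:C_le\ne0\}$. We assume this
set is non-empty and put $\eta_j^-=\bar v/\max_l\|C_le\|$. By a \emph{scalar
plant with identical sensors} we mean the case $n=1$ with every
$C_l\in\{0,1\}$. In that case $\eta_j^-=\eta_j=\bar v$.

\subsection{On the Smallest Achievable Error}
Both lower bounds use a trajectory that stays invisible for as long as possible.

\begin{lemma}\label{lem:hidden}
Let $k\ge h\ge0$ and $k_0=k-h$. There are an initial state and noises within
the given bounds such that all measurements are zero up to time $k_0$, nodes
outside $\cS_j$ measure zero at all times, and
$|x^{(j)}[k]|=\rho_j(h,\eta_j^-)$.
\end{lemma}
\begin{proof}
Take $x[0]=\lambda^{-k_0}\eta_j^-e$. Let $w[t]=0$ for $t<k_0$, and
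$w[t]=(\mathrm{sgn}\,\lambda)^{t+1-k_0}\,\bar w\,e$ for $t\ge k_0$. Let
$v_l[t]=-C_lx[t]$ for $t\le k_0$, and $v_l[t]=0$ afterwards. These measurement
noises are within the bound because $|\lambda|\ge1$. The state is always a
multiple of $e$, and induction gives
$x[k_0+t]=(\mathrm{sgn}\,\lambda)^t\rho_j(t,\eta_j^-)\,e$ for $t\ge0$.
\end{proof}

\begin{theorem}\label{thm:error}
Fix a network, a node $i$, and a time $k$, and let $D=D_i(\cS_j)$. If
$k\ge D$, put $\gamma=\rho_j(D,\eta_j^-)$. If $k<D$, let $\gamma$ be any
positive number.
\begin{enumerate}
\item[(i)] Let $f=\infty$. Every algorithm has a run in which $i$ is regular
and $|\hat x_i^{(j)}[k]-x^{(j)}[k]|\ge\gamma$.
\item[(ii)] Let $f\le\infty$. Consider an anonymous algorithm whose regular
nodes output, in every run on every network, an interval containing
$x^{(j)}[k]$. It has a run on the given network in which $i$ is regular and
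its interval contains a point at distance $2\gamma$ from $x^{(j)}[k]$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $k\ge D$, take the trajectory of Lemma \ref{lem:hidden} with $h=D$. If
$k<D$, take $x[0]=\lambda^{-k}\gamma e$ with zero noise, and put $k_0=-1$. In
both cases $|x^{(j)}[k]|=\gamma$ and $k\le k_0+D$.

Choose $\cA$ and $b$ with $d_i(\cS_j,\cA,b)=D$. Write $d_l=d_l(\cS_j,\cA,b)$
for $l\in\cR=\cV\setminus\cA$, and let
\[
\cP_l=\{m\in\cN_l\cap\cR: d_m+1<d_l\}.
\]
Each $\cP_l$ is $b$-suspect. Indeed, it is empty if $d_l\le1$. If
$2\le d_l<\infty$, it equals $\cN_l\cap\cL_{d_l-2}$, and
$l\notin\cL_{d_l-1}$. If $d_l=\infty$, it equals $\cN_l\cap\cL_\infty$, and
$l\notin\cL_\infty$.

The first run takes place on the given network, with the above trajectory and
adversarial set $\cA$. In the second, the initial state and all noises are
negated, and the adversary is chosen as follows.
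\begin{itemize}
\item For (i), keep the network and use the adversarial set
$\cU_b\setminus(\cA\cup\{i\})$. Each of its nodes sends what it sends in the
first run.
\item For (ii), add an untrusted replica $m'$ of color $b$ for each
$m\in\cU_b\cap\cR$. Replace every edge $(m,l)$ with $l\in\cR$ and $m\in\cP_l$
by $(m',l)$, keeping its link number at $l$. The replicas form an admissible
set because $|\cP_l|\le f$. They are the adversaries, and $m'$ sends what $m$
sends in the first run. By anonymity, the original nodes use the same rules in
both networks.
\end{itemize}
In the first run, the nodes of $\cA$ send what they send in the second, where
they are regular. As before, both runs are defined by recursion on time.

We claim that a node $l$ that is regular in both runs has the same view in
both at all times $t\le k_0+\min\{d_l,D\}$. We use induction on $t$. The
measurements of $l$ up to time $t$ are zero in both runs, since either
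$l\notin\cS_j$, or $d_l=0$ and $t\le k_0$. A link into $l$ whose sender is
adversarial in one of the runs carries the same messages in both, by
construction. On any other link, the sender $m$ is regular in both runs, and
either $m\notin\cP_l$ or $m=i$. Hence $d_m+1\ge d_l$ or $d_m=D$. Either way
$t-1\le k_0+\min\{d_m,D\}$, so the messages of $m$ up to time $t-1$ agree.
This proves the claim.

Node $i$ thus has the same view at time $k$ in two runs whose values of
$x^{(j)}[k]$ differ by $2\gamma$. For (i), its estimate is off by at least
$\gamma$ in one of them. For (ii), its interval in the first run must contain
both values.
\end{proof}

For a scalar plant with identical sensors, these bounds equal those of Theorem
\ref{thm:main}(ii). In particular, for $f=\infty$, the minimax error of node
$i$ at time $k$ is infinite if $k<D$, and otherwise it is exactly
\[
|\lambda|^{D}\,\bar v+\bar w\sum_{t=0}^{D-1}|\lambda|^t,\qquad D=D_i(\cS_j).
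\]
The max--min filter attains this value at all nodes and times simultaneously,
so knowledge of the network gives no advantage. For the plants of \cite{MGSA},
with $\bar v>0$ and $k\ge n-1+D$, the upper and lower bounds for each unstable
mode differ by a factor of at most $\max\{1,\eta_j/\eta_j^-\}$. This factor
does not depend on the edges, the colors, the trusted set, or $f$.

\subsection{On the Cost of Short Messages}
By Remark \ref{rem:short}, short messages suffice for solvability. They do not
suffice for the best error. Call an algorithm \emph{$p$-dimensional} if its
messages lie in $\R^p$ and depend continuously on the sender's view. Continuity
prevents several numbers from being packed into the digits of one. For a scalar
plant, the max--min filter is $2q$-dimensional once each entry $u$ is sent as
$\exp(-u)$, with non-positive numbers decoded as $+\infty$.

We use the Borsuk--Ulam theorem \cite{Mat} in the following form: a continuous
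map from the boundary of $[-1,1]^\mu$ to $\R^{\nu}$, with $\nu<\mu$, takes the
same value at some pair of points $\pm\theta$. It is used in a similar way for
nonlinear widths in \cite{DHM}.

\begin{theorem}\label{thm:msg}
Consider a scalar plant with identical sensors, and write
$\rho(h)=\rho_j(h,\bar v)$. Let $1\le f\le\infty$, $q\ge3$, and
$\mu=\lfloor q/2\rfloor$. There is a network with $O(q^3)$ nodes, color-wise
robust w.r.t.\ its only source, and a trusted node $i$ in it, such that:
\begin{enumerate}
\item[(i)] the max--min filter has error at most $\rho(q+1)$ at node $i$ at all
times $k\ge q+1$;
\item[(ii)] for $p\ge1$, every $p$-dimensional algorithm, local or not, has
worst-case error at least $\rho(q+\lceil\mu/p\rceil)$ at node $i$ at all times
$k\ge q+\lceil\mu/p\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Gamma=\{1,\dots,q\}$, and let the source $s$ be trusted. For each pair
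$\{a,b\}$ of distinct colors, create a directed path, called a \emph{route}.
It starts at $s$, visits $q-2$ untrusted nodes, one of each color other than
$a$ and $b$, and ends at a trusted node. Routes share only $s$. For
$r=1,\dots,\mu$, call the route of $\{2r-1,2r\}$ the $r$-th \emph{matched}
route. The ends of the matched routes have edges to a trusted hub $g$. The hub
and the ends of all other routes have edges to $i$. Finally, add a path of
$q+\mu$ edges through new trusted nodes from $s$ to a trusted node $s^*$. Give
$s^*$ an edge to every node outside this path. Trusted nodes are colored
arbitrarily.

The path through $s^*$ makes the network color-wise robust, by Theorem
\ref{thm:graph}(iii). Any two colors are avoided by some route, so
$D_i(\{s\})\le q+1$. Theorem \ref{thm:main} now gives (i). Every node has at
most one untrusted neighbor, so each set $\cU_a$ is admissible.

For (ii), put $h=q+\lceil\mu/p\rceil$ and $k_0=k-h$. For $\sigma\in[-1,1]$, let
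$E(\sigma)$ be the attack-free run whose initial state and noises are $\sigma$
times those of Lemma \ref{lem:hidden}. A node at distance $t$ from $s$ sends
messages that are independent of $\sigma$ up to time $k_0+t$. In particular,
the messages of $s^*$ before time $k$ are independent of $\sigma$, and no
attack can change them.

Say that a route \emph{plays} $\sigma$ if, before time $k$, its end sends the
same messages as in $E(\sigma)$. Suppose the plant evolves as in
$E(\sigma_0)$. A route whose nodes all follow the algorithm plays $\sigma_0$. A
route containing an adversarial node can be made to play any $\sigma$, by
having that node send its messages from $E(\sigma)$. This works because the
later nodes on the route measure zero and hear only their predecessor and $s^*$.

For $\theta\in[-1,1]^\mu$, let the $r$-th matched route play $\theta_r$ for
each $r$. This determines the messages of $g$ before time $k$. Those sent up to
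time $k_0+q$ do not depend on $\theta$. Let $F(\theta)$ list the remaining
$\lceil\mu/p\rceil-1$ messages. The map $F$ is continuous and has
$p(\lceil\mu/p\rceil-1)<\mu$ coordinates. Hence $F(\theta)=F(-\theta)$ for some
$\theta$ on the boundary of the cube. Replacing $\theta$ by $-\theta$ if needed,
we have $\theta_r=1$ for some $r$. Put $a=2r-1$ and $b=2r$.

In the first run, the plant evolves as in $E(1)$ and $\cU_a$ is adversarial. In
the second, it evolves as in $E(-1)$ and $\cU_b$ is adversarial. The $r$-th
matched route has no adversarial node in either run, so it plays $\theta_r$ in
the first and $-\theta_r$ in the second. Every other matched route meets both
$\cU_a$ and $\cU_b$. The adversaries can therefore make the matched routes play
$\theta$ in the first run and $-\theta$ in the second. Then $g$ sends the same
messages before time $k$ in both runs.

Each unmatched route meets $\cU_a$ or $\cU_b$. If it meets $\cU_a$, let it play
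$-1$ in both runs. Otherwise, let it play $1$ in both. Node $i$ now has the same
view at time $k$ in the two runs, while the states differ by $2\rho(h)$. Its
error is at least $\rho(h)$ in one of them.
\end{proof}

If $\bar w>0$, then $\rho$ is strictly increasing. Matching the filter on this
network then requires $p\ge\lfloor q/2\rfloor$, so its message length $2q$ is
optimal up to a constant factor among continuous algorithms. For $p=1$, the
lower bound exceeds the filter's guarantee by a factor of at least
$|\lambda|^{\lfloor q/2\rfloor-1}$.

\section{Conclusion}
Diversity need not be present within single neighborhoods to be useful. For
noise-free plants, color-wise robustness describes exactly the networks that
safe local algorithms can certify. When a whole color may be attacked, it
describes exactly the networks on which estimation is possible at all. A
max--min filter attains the condition when the unstable eigenvalues have
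geometric multiplicity one, and it is minimax optimal for scalar plants with
identical sensors when $f=\infty$. For finite $f$, our necessity result does
not cover algorithms that know the topology or give up safety. We also leave
open the exact minimax error for vector plants, and the message length needed
for finite $f$ when an unstable eigenvalue has several independent eigenvectors.

\end{document}
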